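# Two-Phase Stefan Problems with Non-Proportional Diffusivities Are Hard for Comparator Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid methods solve the individual time steps of a two-phase Stefan problem efficiently. We ask whether all steps together can be carried out in polylogarithmic parallel time, as they can for the heat equation. We consider planar problems whose solid and liquid diffusivity tensors are fixed, constant in space, and constant or periodic in time. If these tensors are not all proportional, then approximating the solution is hard for the class CC of comparator circuits. The heat source is part of the input, and the time horizon and the inverse tolerance are polynomially bounded. For diagonal tensors on the square the problem also belongs to CC. In the diagonal, non-proportional case, a solver with polylogarithmic depth and polynomial work therefore exists if and only if CC ⊂ NC. Hardness also holds for an isotropic material in a steady elliptic vortex. For an isotropic material at rest we prove only membership in CC.

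**Key words:** Stefan problem, variational inequalities, time-parallel methods, comparator circuits

**AMS (MOS) subject classifications:** 65Y05, 65M55, 35R35, 68Q17

## Chapter 1. Introduction

On a bounded Lipschitz domain $\Omega\subset\mathbb R^2$, we study the two-phase Stefan problem for the enthalpy $H$,

$$\partial_tH=K_-(t):\nabla^2H_-+K_+(t):\nabla^2(H-L)_++F,\qquad H(0)=H_0, \tag{1.1}$$

with the melting temperature prescribed on $\partial\Omega$. Here $z_-=\min\{z,0\}$, $z_+=\max\{z,0\}$, and the latent heat $L>0$ is rational. The diffusivities $K_-$ of the solid and $K_+$ of the liquid are symmetric, positive definite, Lipschitz continuous and 1-periodic in $t$. They may be constant. We assume that their entries can be evaluated to accuracy $1/m$ with $O(\log m)$ bits of work space.

A *solution* is a bounded, weakly continuous distributional solution with $H_-,(H-L)_+\in L^2(0,T;H_0^1(\Omega))$ that obeys the maximum principle. This means that, for Lipschitz functions $z$ on $[t_0,t]$,

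$$\begin{aligned} z\ge0,\quad z'\ge\sup_xF,\quad H(t_0)\le z(t_0)&\ \Longrightarrow\ H(t)\le z(t),\\ z\le L,\quad z'\le\inf_xF,\quad H(t_0)\ge z(t_0)&\ \Longrightarrow\ H(t)\ge z(t).\end{aligned}\tag{1.2}$$

If $K_-=K/a_1$ and $K_+=K/a_2$ with rational $a_1,a_2>0$, then (1.1) becomes

$$\partial_tH=K(t):\nabla^2\beta(H)+F,\qquad \beta(z)=z_-/a_1+(z-L)_+/a_2. \tag{1.3}$$

For bounded data, (1.3) has a unique weak solution, which satisfies (1.2). Two solutions are related by

$$\|(H-\tilde H)_+(t)\|_1\le\|(H-\tilde H)_+(t_0)\|_1+\int_{t_0}^t\|(F-\tilde F)_+\|_1 . \tag{1.4}$$

These classical facts follow from parabolic regularization and uniqueness in $H^{-1}(\Omega)$ (cf. Friedman [4]).

A backward Euler step for (1.3) is an elliptic variational inequality of the second kind. Kornhuber [10] introduced monotone multigrid methods for these problems, with global convergence and asymptotic rates that degenerate only logarithmically with the mesh size. For later developments, including global rates, see [1, 7, 16]. Such methods make a single step cheap, but the steps are still taken one after another.

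For linear parabolic problems this last restriction can be removed. Multigrid waveform relaxation [13] treats all time levels at once, and Horton, Vandewalle and Worley [8] obtained polylogarithmic parallel complexity. Parareal [12] and many related methods [5] aim at the same goal for nonlinear problems. The Stefan problem seems a good candidate, because it is dissipative, order preserving and contractive. We will show that there is nevertheless an obstruction, which does not depend on the discretization or on the algorithm.

Fix $\Omega$, $L$ and $K_\pm$. An instance of the problem STEFAN consists of

- integers $m\ge T\ge1$, written in unary;
- functions $H_0$ and $F$ that are constant on the grid squares and cubes of side $1/m$, with values in $m^{-1}\mathbb Z\cap[-m,m]$;
- a grid rectangle $\omega\subset\Omega$ and a number $y\in m^{-1}\mathbb Z$.

It is promised that a solution exists, and that either all solutions satisfy $\int_\omega H(T)\ge y+1/m$ or all satisfy $\int_\omega H(T)\le y-1/m$. The task is to decide which. Thus only polynomial accuracy is required, as in the usual discretizations.

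A *comparator circuit* applies to a list of bits a sequence of gates

$$(b_i,b_j)\mapsto(\min\{b_i,b_j\},\max\{b_i,b_j\}).$$

The class CC consists of the problems that reduce in logarithmic space to the evaluation of such a circuit (Mayr and Subramanian [14]). Stable marriage and lexicographically first maximal matching are complete for CC. The class NC consists of the problems solvable in polylogarithmic time on polynomially many processors. It is conjectured that $\mathrm{CC}\not\subset\mathrm{NC}$; see Cook, Filmus and Lê [3].

Our main result, Theorem 2.1, is that STEFAN is CC-hard whenever

$$K_+(t_1)\text{ and }K_-(t_2)\text{ are not proportional for some }t_1,t_2. \tag{N}$$

For constant coefficients, (N) says that the two phases cannot be reduced to a single operator by a Kirchhoff transformation. It holds for an isotropic melt and an arbitrarily weakly anisotropic crystal. The hard instances have mushy regions and uniformly bounded sources of both signs. Conversely, STEFAN belongs to CC for diagonal tensors on the unit square (Theorem 3.1).

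The closest earlier result that we know is due to Moore and Machta [15], who proved CC-completeness for internal diffusion-limited aggregation. There the path of every particle is part of the input, so signals can be routed at will. Kung's lower bounds for nonlinear recurrences [11] concern exact algebraic computation. In (1.1) the medium is homogeneous and heat moves only by diffusion. The main difficulty is to move one packet of heat past the others, polynomially many times, without mixing them.

We achieve this by melting and freezing on alternating cones. Under (N), this makes one point attract the heat and makes other points almost invisible to it. The mechanism is related to the anomalous homogeneous solutions of non-divergence equations, known since Gilbarg and Serrin [6].

Chapter 2 contains the construction, and Chapter 3 the converse simulation. In Chapter 4 we draw conclusions for time stepping and treat convection. We also explain why the construction fails for the isotropic equation of [10], whose parallel complexity remains open.

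## Chapter 2. Comparator Circuits by Melting and Freezing

In this chapter we assume (N). The constants $c,C>0$ depend only on $\Omega$, $L$ and $K_\pm$. We write $K_1=K_+$ and $K_2=K_-$, and $B(p,r)$ is the disc of radius $r$ about $p$.

**Lemma 2.1** *After a rational affine change of coordinates, $\Omega$ contains $\overline{B(0,2)}$, and there exist*

- *numbers $\alpha,\gamma\in(0,1)$, with $\gamma$ rational,*
- *disjoint closed arcs $J_1,J_2\subset\mathbb R/\mathbb Z$ of positive length with rational end points,*
- *smooth positive functions $f,g$ on $\mathbb R^2\setminus\{0\}$, homogeneous of degrees $\alpha$ and $-\alpha$, with $f\ge1$ for $|x|\ge1/4$,*

*with the following property. Let*

$$\mathcal C_1=\{|x_2|\le(1+\gamma)|x_1|\},\qquad \mathcal C_2=\{|x_1|\le(1+\gamma)|x_2|\}.$$

*Then, for $t\in J_i$ and $x\ne0$,*

$$K_i(t):\nabla^2f\le-\gamma|x|^{\alpha-2}\ \text{ on }\mathcal C_i,\qquad K_i(t):\nabla^2g\le0\ \text{ on }\mathcal C_{3-i}. \tag{2.1}$$

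**Proof.** By continuity we may assume $t_1\ne t_2$ modulo 1. Diagonalize $K_1(t_1)$ and $K_2(t_2)$ simultaneously and rescale the axes. The two operators become positive multiples of

$$\mathcal L_j=\Delta+jk(\partial_1^2-\partial_2^2),\qquad j=1\text{ and }j=-1,$$

respectively, with $0<k<1$.

In polar coordinates $(\rho,\theta)$, put $w=\sin^22\theta$. We have

$$\rho^2\mathcal L_j\log\rho=-2jk\cos2\theta,\qquad \rho^2\Delta w=16\cos^22\theta-8.$$

The smooth function $\rho^2(\partial_1^2-\partial_2^2)w$ of $\theta$ is odd under reflection in either diagonal. It is therefore bounded by $C|\cos2\theta|$. For small $\sigma>0$, the functions $u_\pm=\pm\log\rho+\sigma w$ thus satisfy

$$\rho^2\mathcal L_ju_\pm\le-8\sigma\qquad\text{where }\pm j\cos2\theta\ge0.$$

Let $f=e^{\alpha u_+}$ and $g=e^{\alpha u_-}$. Since $|\nabla u_\pm|\le C/\rho$, for small $\alpha$ we get

$$\mathcal L_je^{\alpha u_\pm}\le-4\alpha\sigma\rho^{-2}e^{\alpha u_\pm}$$

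on the same sets.

By homogeneity, these strict inequalities persist on slightly wider cones, at nearby times, and under small perturbations of the coordinates. Finally, we translate and dilate the coordinates, multiply $f$ by a constant and take $\gamma$ small. ∎

Let $\ell(t)$ be the periodic function that equals $L$ on $J_1$, vanishes on $J_2$, and is linear in between. Let $K(t)$ be a Lipschitz continuous convex combination of $K_\pm(t)$ such that $K=K_+$ where $\ell\ge2L/3$, and $K=K_-$ where $\ell\le L/3$. We first work with the auxiliary equation

$$\partial_tH=K(t):\nabla^2\beta(H)+F,\qquad\beta(z)=z_-+(z-L)_+ . \tag{2.2}$$

It has the form (1.3). For our data it will turn out to be equivalent to (1.1).

### Representation of the bits

Consider a circuit with $n\le s$ wires and at most $s$ gates, where $s\ge2$. Put $\varepsilon=1/(100s)$. We choose the parameters $d,\tau,r,\delta,r_0,N,M$, in this order, so that each of the numbers

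$$(sd)^\alpha,\quad \frac{\sqrt\tau}{d},\quad \frac r{\sqrt\tau},\quad \frac{r^\alpha}{d^4},\quad\frac\delta{r^2},\quad\Big(\frac{r_0}r\Big)^\alpha,\quad\frac1{Nr_0^2},\quad\frac\kappa{r^\alpha} \tag{2.3}$$

is at most $\varepsilon/C_0$. Here $\kappa=r_0^{-4}N^{3/2}M^{-1/2}$, and $C_0$ is a sufficiently large constant. Each parameter can be taken as a fixed integer power of $s$.

The *sites* are the points $p_k=(kd,kd)$, $k=0,\dots,n$. The site $p_k$ with $k\ge1$ holds wire $k$, and $p_0$ is a workspace. Let $a$ be a small fixed rational multiple of $d$. Because the sites lie on the diagonal, we can arrange that the discs $B(p_k,2a)$ are disjoint and

$$B(p,2a)\subset q+(\mathcal C_1\cap\mathcal C_2)\qquad\text{for all sites }p\ne q. \tag{2.4}$$

We will prescribe a *background* $\bar H\le L$ and set $F=\partial_t\bar H-K:\nabla^2\beta(\bar H)$. With an amplitude $0<\lambda\le L/M$ to be fixed later, write

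$$H=\bar H+\lambda D,\qquad \beta(H)=\beta(\bar H)+\lambda W .$$

Then

$$\partial_tD=K(t):\nabla^2W. \tag{2.5}$$

We consider only $D\ge0$, so that $0\le W\le D$. By (1.4), the evolution of $D$ preserves order and does not increase the mass $\int D$. For two solutions it does not increase $\|(D-\tilde D)_+\|_1$.

The background is *at rest* at $(x,t)$ if it equals

$$H_*(t)=(1-\lambda M/L)\,\ell(t)\in[0,L-\lambda M].$$

At such points, $W>0$ implies $D>M$.

Heat is stored by the following *retention principle*. Let $E=E(x)\ge0$, and assume that $0\le\bar H\le L-\lambda E$ on $\{E>0\}$ during some time interval. Then $E$ is a stationary solution of (2.5). Hence the inequality $D\ge E$, once valid, remains valid during this interval. In particular, the stored mass

$$S_p(D)=\int_{B(p,r)}\min\{D,M\}$$

cannot decrease while the background is at rest on $B(p,r)$.

Let $I_i$ be the middle third of $J_i$, and let $t_0$ be the left end point of $I_1$. Every operation starts and ends at a time congruent to $t_0$ modulo 1, with the background at rest. By periodicity, we describe each operation as starting at $t_0$.

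### Transfer of heat

Divide the sites into a target $q$, a set $P$ of protected sites, and a set $Q$ of sources. Define

$$\tilde\Omega_i=\Big\{x\in B(0,1)\ \Big|\ \begin{array}{l}|x-q|\ge r_0,\ \ x-q\in\mathcal C_i,\ \text{ and for all }p\in P:\\ |x-p|\ge r,\ \text{ and }x-p\in\mathcal C_{3-i}\text{ if }|x-p|<a\end{array}\Big\},$$

$$\Omega_1=\tilde\Omega_1,\qquad\Omega_2=\tilde\Omega_2\setminus\bigcup_{p\in Q}B(p,a).$$

Consider also the set

$$Z=B(0,\tfrac12)\setminus\Big(B(q,2r_0)\cup\bigcup_{p\in P}B(p,2r)\Big).$$

For each $x\in Z$, the disc $B(x,cr_0)$ lies in one of the sets $\Omega_i$. To see this, distinguish three cases.

- If $x$ is within $3a/2$ of a site in $Q$, take $i=1$ and use (2.4).
- If $x$ is within $3a/2$ of $p\in P$, choose $i$ so that the disc lies in $p+\mathcal C_{3-i}$, and use (2.4) again.
- Otherwise, choose $i$ so that the disc lies in $q+\mathcal C_i$.

Take the cubic tensor product B-splines on a grid whose spacing is a small fixed rational multiple of $r_0$. Let $\chi_i$ be the sum of those supported in $\Omega_i$. Each B-spline that meets $Z$ can be assigned to an index $i$ such that $\chi_i=1$ on its support. Let $\psi_i$ be the sum of the B-splines assigned to $i$. Then

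$$\psi_1+\psi_2\le1,\qquad\psi_1+\psi_2=1\text{ on }Z,\qquad|\nabla^2\chi_i|+|\nabla^2\psi_i|\le Cr_0^{-2}.$$

Fix periodic, continuous, piecewise linear functions $0\le\vartheta_i\le1$ with rational data, such that $\vartheta_i$ is supported in $I_i$ and equals 1 on a subarc. Finally, let $E$ be a function with $0\le E\le M$, supported in $\bigcup_{p\in Q}B(p,a)$. It describes heat that is to be left behind.

The *transfer to $q$ with retention $E$* is given by the background

$$\bar H=H_*(t)+\lambda\vartheta_1(t)\chi_1(M-E)-\lambda M\vartheta_2(t)\chi_2,\qquad t_0\le t\le t_0+N. \tag{2.6}$$

**Lemma 2.2** *Let $D(t_0)=D^0$ be supported in $\bigcup_{p\in Q}B(p,a)$, with $0\le D^0\le M$ and mass $\mu\le2$. Then, at the end of the transfer,*

$$S_q(D)\ge\mu-\int E-\varepsilon,\qquad D\ge\min\{D^0,E\}.$$

*Moreover, for arbitrary initial data $D^0\ge0$, the transfer does not decrease $S_p$ for $p\in P$.*

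**Proof.** The last two assertions follow from the retention principle. We prove the first in four steps.

*Step 1: dissipation.* We have $\beta(\bar H)=-\lambda M\vartheta_2\chi_2$, so that $|F-H_*'|\le C\lambda Mr_0^{-2}$. By (1.2),

$$D\le CNMr_0^{-2}.$$

Let $A(t)=-K(t):\nabla^2$ on $H_0^1(\Omega)$, and put $e(t)=\langle D,A(t)^{-1}D\rangle$. Equation (2.5) gives $e'\le-2\int WD+Ce$. Sobolev's inequality gives

$$e\le C\|D\|_{4/3}^2\le C\|D\|_1^{3/2}\|D\|_\infty^{1/2}.$$

Integrating over the $N$ periods, we obtain

$$\frac1M\iint WD\le Cr_0^3\kappa. \tag{2.7}$$

Call $(x,t)$ *active* if $x\in\Omega_i$ and $t\in I_i$ for some $i$. At all other points the background is at rest, and $W\le WD/M$. Hence

$$\iint_{\text{inactive}}W\le Cr_0^3\kappa. \tag{2.8}$$

*Step 2: a test function.* Fix a radial, piecewise polynomial $C^3$ cut-off $0\le\zeta\le1$ that equals 1 on $B(0,1)$ and is supported in $B(0,2)$. Put

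$$\tilde f=(1-\zeta(2x/r_0))f,\qquad \tilde g=(1-\zeta(2x/r))g+\zeta(2x/r)r^{-\alpha},$$

$$\varphi(x)=\zeta(x)\Big(1-\tilde f(x-q)-d^4\sum_{p\in P}\zeta\Big(\frac{x-p}a\Big)\tilde g(x-p)\Big).$$

Note that $\tilde g\ge cr^{-\alpha}$ on $B(0,2r)$. By (2.3), the function $\varphi\le1$ has the following properties.

(a) $\varphi\le0$ outside $B(0,\frac12)$, and on $B(p,2r)$ for $p\in P$.

(b) $\varphi\ge1-C(sd)^\alpha$ on the support of $D^0$.

(c) $\varphi\ge1-Cr_0^\alpha$ on $B(q,2r_0)$, and $\varphi\le1-cr^\alpha$ outside $B(q,r)$.

(d) $|\nabla^2\varphi|\le Cr_0^{-3}$ everywhere, and $K:\nabla^2\varphi\ge c$ at active points.

To check the last inequality, use (2.1). The term containing $f$ contributes at least a positive constant. The term belonging to $p\in P$ gives a non-negative contribution for $|x-p|<a$. For $a\le|x-p|\le2a$, its contribution has modulus at most $Cd^4a^{-2-\alpha}\le Cd$.

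Test (2.5) with $\varphi$, and use (d) and (2.8). For $t_0\le t'\le t''\le t_0+N$ this yields

$$\int\varphi D(t'')\ge\int\varphi D(t')+c\int_{t'}^{t''}\!\!\int W-C\kappa. \tag{2.9}$$

*Step 3: the heat reaches the target.* By (2.9), the integral of $W$ over the whole transfer is bounded by $C$. There is therefore a period $[t^*,t^*+1]$ on which $\iint W\le C/N$. During this period, $\int\psi_iD$ varies by at most $C/(Nr_0^2)$.

Where $\vartheta_1\chi_1=1$, we have $W=(D-E)_+$. Where $\vartheta_2\chi_2=1$, we have $W\ge\min\{D,M\}$. In both cases,

$$D\le E+W+WD/M.$$

Multiply this inequality by $\psi_i$, integrate, and average over the part of the period where $\vartheta_i=1$. Summing over $i$ and using (2.7), we find

$$\int_ZD(t^*)\le\int E+\frac C{Nr_0^2}+C\kappa.$$

Together with (a), (b) and (2.9), this gives

$$\mu^*:=\int_{B(q,2r_0)}D(t^*)\ge\int\varphi D(t^*)-\int_ZD(t^*)\ge\mu-\int E-\frac\varepsilon3.$$

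*Step 4: the heat stays there.* Let $D^*$ be the solution that starts at time $t^*$ from the restriction of $D(t^*)$ to $B(q,2r_0)$. Since $D^*\le D$, the estimates (2.8) and (2.9) also hold for $D^*$. Its mass is at most $\mu^*$. For $t\ge t^*$, property (c) therefore gives

$$\mu^*-Cr_0^\alpha-C\kappa\le\int\varphi D^*(t)\le(1-cr^\alpha)\mu^*+cr^\alpha\int_{B(q,r)}D^*(t).$$

By (2.3), it follows that $\int_{B(q,r)}D(t)\ge\mu^*-\varepsilon/3$ for all $t\in[t^*,t_0+N]$.

The transfer ends with a copy of the first third of $J_1$. During this time all points are inactive, and $W=(D-M)_+$. By (2.8), at one of these times we have $\int(D-M)_+\le\varepsilon/3$, and hence $S_q(D)\ge\mu^*-2\varepsilon/3$. From then on $S_q$ cannot decrease. ∎

### The gate

A gate must separate the first unit of heat from the excess. To this end, we let the heat diffuse into a known profile.

Let $\Gamma$ be the Gaussian probability density with mean $p_0$ and covariance $2\int_{t_0+\delta}^{t_0+\delta+\tau}K\,dt$. Put

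$$G=\zeta(2(x-p_0)/a)\,\Gamma.$$

By (2.3), we have $1-\varepsilon\le\int G\le1$ and $2G\le M$.

Let $k(x,t)$ be continuous and piecewise linear in $t$, with the following values at its break points.

| $t-t_0$ | $0$ | $\delta$ | $\delta+\tau$ | $2\delta+\tau$ | $3\delta+\tau$ | $1$ |
|---|---|---|---|---|---|---|
| $k$ | $M$ | $0$ | $0$ | $2G$ | $M$ | $M$ |

The *spreading* operation is given by the background

$$\bar H=H_*(t)+\lambda\,\zeta((x-p_0)/a)\,(M-k),\qquad t_0\le t\le t_0+1. \tag{2.10}$$

It does not decrease $S_p$ for $p\ne p_0$.

**Lemma 2.3** *If $S_{p_0}(D(t_0))\ge\mu$ with $0\le\mu\le2$, then $\|(\mu G-D(t_0+1))_+\|_1\le\varepsilon$.*

**Proof.** By comparison, we may assume that $D(t_0)$ is supported in $B(p_0,r)$ and has mass $\mu$. While $t\in I_1$, we have $W=(D-k)_+$ on $B(p_0,a)$.

Test (2.5) with $\zeta((x-p_0)/r)$ and use $W\le D$. This shows that the restriction $D^1$ of $D(t_0+\delta)$ to $B(p_0,2r)$ has mass at least $\mu-C\delta/r^2$.

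Let $V$ solve $\partial_tV=K:\nabla^2V$ in $\mathbb R^2$ with $V(t_0+\delta)=D^1$. While $k=0$, the function $\zeta(2(x-p_0)/a)V$ solves (2.5) up to a residual. The $L^1$ norm of this residual is at most

$$Ca^{-1}(t-t_0-\delta)^{-1/2}+Ca^{-2},$$

and its time integral is at most $C\sqrt\tau/a$.

The function $V(t_0+\delta+\tau)$ is a mixture of translates of $\Gamma$ by at most $2r$. Its $L^1$ distance from $\mu\Gamma$ is thus at most $Cr/\sqrt\tau+C\delta/r^2$.

During the next interval, of length $\delta$, the stationary function $\mu G$ solves (2.5) up to a residual of norm at most $C\|\nabla^2G\|_1\le C/\tau$. Afterwards it is an exact solution. Adding the errors by (1.4) and using (2.3) proves the assertion. ∎

We can now prove the main result.

**Theorem 2.1** *Under assumption (N), STEFAN is CC-hard with respect to logarithmic space reductions. Each instance produced by the reduction has exactly one solution and satisfies $|H_0|,|F|\le C$.*

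**Proof.** A gate on the wires $i,j$ is realized by four operations. In each transfer, all sites that are not mentioned are protected.

1. Transfer from $Q=\{p_i,p_j\}$ to $p_0$, with $E=0$.
2. Spreading.
3. Transfer from $Q=\{p_0\}$ to $p_i$, with $E=G$.
4. Transfer from $Q=\{p_0\}$ to $p_j$, with $E=0$.

Suppose that, before the gate, we have numbers $\xi_k$ with $0\le\xi_k\le\min\{b_k,S_{p_k}(D)\}$ for $k=1,\dots,n$. We apply the lemmas to minorants of $D$ and use (1.4).

After the first operation, $S_{p_0}\ge\mu:=(\xi_i+\xi_j-\varepsilon)_+$. After the second, $\|(\mu G-D)_+\|_1\le\varepsilon$. Lemma 2.2 with $D^0=\mu G$ shows that, after the third,

$$S_{p_i}\ge(\mu-1)_+-3\varepsilon,\qquad\|(\min\{\mu,1\}G-D)_+\|_1\le\varepsilon .$$

The fourth operation then gives $S_{p_j}\ge\min\{\mu,1\}-3\varepsilon$.

We may therefore replace $\xi_i$ and $\xi_j$ by

$$((\mu-1)_+-3\varepsilon)_+\le\min\{b_i,b_j\}\quad\text{and}\quad(\min\{\mu,1\}-3\varepsilon)_+\le\max\{b_i,b_j\}.$$

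Each gate thus decreases $\sum\xi_k$ by at most $7\varepsilon$, while it preserves $\sum b_k$.

Let $D(0)$ consist of Lipschitz bumps of mass $b_k$ and height at most $Cr^{-2}$ in the discs $B(p_k,r)$. Keep the background at rest until $t_0$, perform all gates, and keep it at rest until the next integer time $T$. At time $T$, the output bits satisfy $\sum(b_k-\xi_k)\le0.07$, and the total mass is at most $\sum b_k$.

Let wire 1 be the output. Choose a rectangle $\omega\subset\Omega$, axis-parallel in the original coordinates, that contains $B(p_1,r)$ and meets no other disc $B(p_k,r)$. Then

$$\Big|\int_\omega D(T)-b_1\Big|\le0.07. \tag{2.11}$$

It remains to convert the data into an instance of STEFAN. We have $T\le s^C$ and

$$|F-\ell'|+|H(0)-\ell(0)|\le\lambda s^C.$$

Take $\lambda$ to be a sufficiently small fixed power of $s$. Then $|F|\le C$ and

$$\|H(0)-\ell(0)\|_\infty+\int_0^T\|F-\ell'\|_\infty\,dt\le L/8. \tag{2.12}$$

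The data are Lipschitz in $x$ and piecewise Lipschitz in $t$. Their Lipschitz constants and the number of pieces are bounded by $s^C$. Sampling and rounding on a grid of size $1/m$ therefore changes them by at most $s^C/m$ in the norms used in (2.12).

Let $m$ be a large fixed power of $s$. The sampled data then satisfy (2.12) with $L/4$ in place of $L/8$. By (1.4), the estimate (2.11) holds with $0.1$ in place of $0.07$. So a known threshold for $\int_\omega H(T)$ separates the two values of $b_1$, with a margin larger than $1/m$.

For the sampled data, (1.2) shows that every solution of either (1.1) or (2.2) satisfies $|H-\ell|\le L/4$. Liquid can thus be present only while $K=K_+$, and solid only while $K=K_-$. Consequently the two equations have the same solutions, and (2.2) has exactly one.

Finally, each sample of $F$ is obtained from (2.6) or (2.10) by a loop over the sites, a quadrature of $K$, and evaluations of elementary functions to $O(\log s)$ bits. This requires only logarithmic space. ∎

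## Chapter 3. Simulation by Comparator Circuits

In this chapter $\Omega=(0,1)^2$ and $K_\pm=\operatorname{diag}(k_1^\pm,k_2^\pm)$. We do not assume (N), and the parameters of Chapter 2 are no longer in use. Put

$$\beta_i(z)=k_i^-(t)z_-+k_i^+(t)(z-L)_+ .$$

Consider an instance with $m\ge2$, and a square grid of size $h$ that refines the grid of the data. Let $\partial_i^\pm$ be the one-sided difference quotients. For functions that are constant on the cells, we use the five-point scheme

$$\partial_tH_h=\sum_{i=1}^2\partial_i^+\partial_i^-\beta_i(H_h)+F,\qquad H_h(0)=H_0, \tag{3.1}$$

where $\beta_i(H_h)$ is reflected oddly across $\partial\Omega$. The scheme is monotone and satisfies (1.2) and (1.4). In particular, $|H_h|\le R:=m+m^2$.

Let $U_h=(H_h)_-+(H_h-L)_+$, and extend $U_h$ and $H_h$ by zero. Multiplying (3.1) by $U_h$ gives

$$\int_0^T\|\partial_i^+U_h\|_2^2\,dt\le m^C. \tag{3.2}$$

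We also need the translation estimate

$$\|H_h(\cdot+v,t)-H_h(\cdot,t)\|_1\le m^C|v|^{1/3}. \tag{3.3}$$

To prove it, let $v$ be a grid vector and write $\delta_v$ for the corresponding difference. Away from the boundary,

$$\partial_t|\delta_vH_h|\le\sum_i\partial_i^+\partial_i^-|\delta_v\beta_i(H_h)|+|\delta_vF|.$$

Multiply by a cut-off that removes a boundary strip of width $b=3|v|^{1/3}$. By (3.2), summation by parts contributes at most $m^Cb^{-2}|v|$. The strip contributes $CRb$, and the data contribute $m^C|v|$. This proves (3.3) for grid vectors. The general case follows because $H_h$ is piecewise constant.

The next lemma uses the doubling of variables with a regularized entropy, in the spirit of [2, 9]. Any algebraic rate is sufficient for our purpose.

**Lemma 3.1** *Along the mesh sizes $h=2^{-j}/m$, the functions $H_h$ converge to a solution $H$ of (1.1), and*

$$\sup_{t\le T}\|H_h(t)-H(t)\|_1\le m^Ch^{1/240}.$$

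**Proof.** We compare $u=H_h(x,t)$ with $v=H_{h'}(y,t)$, where $h'\le h$ and $h$ is small. Put

$$\epsilon=h^{1/60},\qquad\delta=\epsilon^3,\qquad b=\epsilon^{1/4}.$$

Let $\eta$ be the even convex function with $\eta(0)=0$ whose second derivative $\rho$ is the hat function on $[-\delta,\delta]$ with integral 2.

Choose a smooth function $0\le z\le1$ on $[0,1]$ that vanishes within $2\epsilon$ of the end points and equals 1 at distance at least $2b$ from them. We can arrange that $|z^{(k)}|\le C\epsilon^{-k}$ for $k\le3$, that $z''\le C/(b\epsilon)$ within $4\epsilon$ of the end points, and that $z''\le0$ elsewhere. With a mollifier $\omega_\epsilon$ of radius $\epsilon$, put

$$\zeta(x)=z(x_1)z(x_2),\qquad\psi(x,y)=\zeta(x)\omega_\epsilon(x-y).$$

We estimate the growth of $\iint\psi\,\eta(u-v)$.

A term will be called *negligible* if its time integral is bounded by $m^C\epsilon$. Note that $\delta\epsilon^{-2}=\epsilon$ and $\delta^{-2}\epsilon^{-3}h^{1/6}=\epsilon$.

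Fix a direction $i$. Let $I$ be the interval between $u(x)$ and $u(x+he_i)$, and $J$ the interval between $v(y)$ and $v(y+h'e_i)$. By (3.3), the lengths $|I|$ and $|J|$ are bounded in $L^2(\Omega)$ by $m^Ch^{1/6}$. Put $A=(\beta_i')^{1/2}$ and

$$\mathcal Q=|\beta_i(u)-\beta_i(v)|,\qquad q=\int_v^u\eta'(\xi-v)A(\xi)^2d\xi,$$

$$p=\frac12\int_v^u\!\!\int_v^uA(\xi)A(\xi')\rho(\xi-\xi')\,d\xi\,d\xi'.$$

Since $A$ is piecewise constant with two jumps, $|q-\mathcal Q|+|p-\mathcal Q|\le C\delta$.

In what follows, $\partial_x$ and $\partial_y$ act in the direction $i$. Summation by parts gives

$$\iint\psi\,\eta'(u-v)\,\partial_x^+\partial_x^-\beta_i(u)=-\iint\psi\,\mathcal D_x-\iint\partial_x^+\psi\;\eta'(u(x+he_i)-v)\,\partial_x^+\beta_i(u),$$

with the dissipation

$$\mathcal D_x=h^{-2}\int_IA^2\,d\xi\int_I\rho(\xi-v)\,d\xi.$$

The factor that multiplies $\partial_x^+\psi$ differs from $\partial_x^+q$ by at most $C\delta^{-1}|I||\partial_i^+U_h|$. By (3.2), this produces a negligible error. Sum by parts again, replace $q$ by $\mathcal Q$, and replace the differences of $\psi$ by derivatives. These errors are also negligible.

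Treating $v$ in the same way, we find that the direction $i$ contributes

$$\iint\mathcal Q\,(\partial_x^2+\partial_y^2)\psi-\iint\psi\,(\mathcal D_x+\mathcal D_y),$$

up to negligible terms. Here

$$(\partial_x^2+\partial_y^2)\psi=\omega_\epsilon\,\partial_i^2\zeta-2\partial_x\partial_y\psi .$$

Consider the mixed term first. We have $\partial_u\partial_vp=-A(u)A(v)\rho(u-v)$. Up to a negligible error, the mixed term therefore equals

$$-2\iint\psi\,\partial_x^+\partial_y^+p\le\iint\psi\,\frac2{hh'}\int_I\!\int_JA(\xi)A(\xi')\rho(\xi-\xi')\,d\xi'\,d\xi. \tag{3.4}$$

Let $X=h^{-1}\int_IA$ and $Y=(h')^{-1}\int_JA$. Let $\rho_0$ be the minimum of $\rho(\xi-\xi')$ on $I\times J$. The factor that multiplies $\psi$ on the right of (3.4) is at most

$$(X^2+Y^2)\rho_0+C\delta^{-2}XY(|I|+|J|).$$

By the Cauchy–Schwarz inequality, the first summand is at most $\mathcal D_x+\mathcal D_y$. The second summand is negligible. Indeed, $\psi\le C\epsilon^{-2}$, the integrals in $x$ and $y$ then factor, and $X\le C|\partial_i^+U_h|$, $Y\le C|\partial_i^+U_{h'}|$.

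It remains to estimate the term with $\partial_i^2\zeta$. We have $\mathcal Q\le C(|U_h|+|U_{h'}|)$. On a boundary strip of width $5\epsilon$ normal to $e_i$,

$$\int|U_h|\le C\epsilon^{3/2}\|\partial_i^+U_h\|_2.$$

This term therefore contributes at most $m^C\epsilon^{1/2}/b=m^C\epsilon^{1/4}$.

The initial data and the source contribute at most $m^C\epsilon$. Removing $\omega_\epsilon$ by means of (3.3), and then removing $\zeta$, costs $m^C(\epsilon^{1/3}+b)$. Altogether,

$$\|H_h(t)-H_{h'}(t)\|_1\le m^C\epsilon^{1/4}.$$

Hence the limit $H$ exists in $C([0,T];L^1)$. It is a weak solution by (3.2) and the consistency of the scheme. For $z$ as in (1.2), the quantity $\|(H_h-z)_+\|_1$, respectively $\|(z-H_h)_+\|_1$, is non-increasing. So $H$ also satisfies (1.2). ∎

We now replace the enthalpy by indivisible tokens. A similar rounding is used in the analysis of diffusive load balancing [17].

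**Theorem 3.1** *For diagonal $K_\pm$ on the unit square, STEFAN belongs to CC.*

**Proof.** By Lemma 3.1, some $h\ge m^{-C}$ gives an error of at most $1/(4m)$.

Apply the explicit Euler method to (3.1), with a step $\tau\le ch^2$ that divides $1/m$. Each step is monotone and contractive in $L^1$, and the iterates stay in $[-R,R]$. The local error is at most $m^C\tau^2$. So some $\tau\ge m^{-C}$ gives a further error of at most $1/(4m)$, even if the coefficients are rounded to $O(\log m)$ bits.

Regard $\xi=H+R\in[0,2R]$ as the content of a cell. In one step, the cell sends the amount

$$\tau h^{-2}\big(\beta_i(\xi-R)-\beta_i(-R)\big)$$

across each interior side normal to $e_i$, and twice this amount across each boundary side. It keeps the remainder. Then a known amount, determined by $F$ and the boundary condition, is added or removed. The five shares are non-decreasing functions of $\xi$ that vanish at 0 and sum to $\xi$.

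Split the content into tokens of size $\sigma$. Assign the tokens $1,2,\dots,2R/\sigma$ successively to the five destinations. Token $k$ goes to a destination with the largest deficit relative to its exact share at $\xi=k\sigma$.

Measured in tokens, the deficits sum to 1 before each assignment and to 0 after it. By induction they stay above $-1$, and hence below 4 after each assignment. So, for every $k$, the first $k$ tokens reproduce the exact shares at $k\sigma$ up to $4\sigma$. This table of destinations does not depend on the state of the cell, and it can be computed in logarithmic space.

Represent each cell by $2R/\sigma$ wires, with its content written in unary. One time step then consists of four operations.

1. Route the $k$-th wire of each cell according to the table.
2. Adjoin constant wires for the amount to be added.
3. Sort the incoming wires of each cell by a comparator network, ones first.
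4. Skip as many wires as there are tokens to be removed, and keep the next $2R/\sigma$, padding with zeros if necessary.

Routing requires one comparator and a fresh zero wire per signal. The last operation clips the content to $[0,2R]$, which does not increase the error.

Each step adds at most $C\sigma$ to the $L^1$ error. By contractivity, the total is at most $C\sigma T/\tau$, and this is below $1/(4m)$ for some $\sigma\ge m^{-C}$.

Finally, sort all wires of the cells in $\omega$, and read the wire that corresponds to the threshold $y$. The circuit has polynomial size and can be generated in logarithmic space. ∎

## Chapter 4. Consequences for Time Stepping

Theorems 2.1 and 3.1 together give the following classification.

**Corollary 4.1** *For diagonal tensors on the unit square that satisfy (N), STEFAN is CC-complete. It can be solved in polylogarithmic time on polynomially many processors if and only if $\mathrm{CC}\subset\mathrm{NC}$.*

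Let $\gamma\in(0,1)$ be rational. One example is the autonomous problem with $K_+=I$ and $K_-=\operatorname{diag}(1,1+\gamma)$. Another is (1.3) with $K(t)=\operatorname{diag}(1,1+\gamma\sin2\pi t)$.

In the second example, each backward Euler step for (3.1) is a discrete variational inequality of the type treated in [10], with a five-point matrix and a piecewise quadratic nodal function. These steps are $L^1$ contractions, and they obey the same local error bound as the explicit steps. It is therefore CC-hard to approximate the result of a polynomially long sequence of these variational inequalities to polynomial accuracy.

Unless $\mathrm{CC}\subset\mathrm{NC}$, this rules out any space-time multigrid, waveform or parareal method that, for all data, needs only polylogarithmically many cycles of polylogarithmic depth and polynomial work. The statement concerns the worst case. It does not exclude polynomial speed-ups, and the exponents in our reduction grow as $\gamma\to0$.

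A steady flow has the same effect as anisotropy.

**Corollary 4.2** *Let $\Omega=\{x_1^2/4+x_2^2<1\}$ and $v(x)=2\pi(-2x_2,x_1/2)$, and let $\beta$ be as in (1.3). Then STEFAN is CC-hard for the equation*

$$\partial_tH+v\cdot\nabla H=\Delta\beta(H)+F .$$

**Proof.** The flow $X_t$ of $v$ is linear, area preserving and 1-periodic, and it maps $\Omega$ onto itself. The function $H(X_tx,t)$ solves (1.3) with $K(t)=X_t^{-1}X_t^{-\top}$. Since $K(0)=I$ and $K(1/4)=\operatorname{diag}(4,1/4)$, assumption (N) holds.

Take the data from the proof of Theorem 2.1 and transform them back before sampling. Their Lipschitz bounds remain polynomial, so (1.4) again controls the sampling error. Finally, $X_T=I$, because $T$ is an integer. ∎

We close with the case where $K$ in (1.3) is constant and there is no flow. For $K=I$ on the unit square, this is the evolution equation of [10], and Theorem 3.1 places it in CC. We do not know whether it is CC-hard. However, the repeated transfers of Chapter 2 are impossible in this case.

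To see this, let $D\ge0$ be the difference of two ordered solutions with the same source, normalized to unit initial mass. Put $A=-K:\nabla^2$ and $\|D\|^2=\langle D,A^{-1}D\rangle$. For $t'<t''$, the function

$$A^{-1}(D(t')-D(t''))=\int_{t'}^{t''}W\,dt$$

is non-negative. Pairing it with $D(t'')\ge0$ gives

$$\|D(t')-D(t'')\|^2\le\|D(t')\|^2-\|D(t'')\|^2.$$

The logarithmic bound for Green's function yields $\|D(0)\|^2\le C\log(2+\|D(0)\|_\infty)$.

Now suppose that nine tenths of the mass lie in $B(p,r)$ at time $t'$ and in $B(q,r)$ at time $t''$, where $B(p,2r)$ and $B(q,2r)$ are disjoint subsets of $\Omega$. Testing with a cut-off of $B(p,r)$ shows that $\|D(t')-D(t'')\|\ge c$. A packet of polynomially bounded density can therefore be moved only logarithmically often. Under (N) it can be moved polynomially often. Whether this restriction can be exploited by a time-parallel multigrid method remains open.
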